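# Deriving Precision and Recall for Distributions via Sums of Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision-recall curves for distributions tell apart a generative model that produces poor samples from one that misses part of the data. They can be computed thanks to the main theorem of Sajjadi et al. (2018), which describes all attainable pairs of precision and recall in closed form. We give a simpler proof of this theorem. Once the mixture weights are absorbed into the mixture components, the definition constrains each state separately, and the theorem becomes the identity $[0,a]+[0,b]=[0,a+b]$. The proof starts from the original definition, includes all boundary cases and uses no cited result. We also deduce the basic properties of precision and recall, and we recover the known extension to arbitrary distributions without the Hahn decomposition.

## 1 Introduction

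A single score cannot say why a learned distribution $Q$ differs from a target $P$. Sajjadi et al. [1] therefore report a set $\operatorname{PRD}(Q,P)$ of pairs of precision and recall. A pair belongs to this set if $P$ and $Q$ are mixtures that contain one shared component with the prescribed weights. Their main theorem [1, Theorem 2] replaces the search over such mixtures by an explicit formula, on which their algorithm rests.

The proofs we know of require the shared component to sum to one. This requirement ties the states together and splits the argument in two. One bounds every possible component, and one then builds a normalized component that meets the bound.

In this work the shared component may have any total mass, and the recall is read off as that mass. No constraint then involves more than one state. Each state contributes an interval of possible recall, and the intervals add up.

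**Our contributions:** **(1)** We prove the main theorem of [1] by one substitution and one sum of intervals, **(2)** we obtain the six properties in [1, Theorem 1] as a short corollary, and **(3)** we treat arbitrary distributions using only the definition of a measure. The statements are known, and only the proofs are at issue.

## 2 Background and Related Work

The original proof [1, Appendix A] first shows in a lemma that the mixture equations amount to the inequalities $P\ge\beta\mu$ and $Q\ge\alpha\mu$ for a distribution $\mu$. It then establishes two set inclusions. We take two ideas from that work: the slicing of the set along the rays $\alpha=\lambda\beta$, and the function $\min(P,Q/\lambda)$.

The shortest earlier proof we know is due to Simon, Webster and Rabin [2, Theorem 3]. They adopt the two inequalities as the definition, allow arbitrary measurable spaces, and merge the inequalities into one bound on $\mu$. They also express the curve through classification errors, a formula that Sykes et al. [3] use for estimation. Section 3.4 compares their proof with ours.

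Other work places the curve in a larger family. Djolonga et al. [4] identify it with a Rényi divergence frontier of infinite order, and Siry et al. [5] relate it to Lorenz and ROC curves. These connections need more tools than the theorem itself.

The case $\alpha=\beta$ predates [1]. Álvarez-Esteban et al. [6, Proposition 2] show that two distributions share a component of weight at least $1-\varepsilon$ exactly when their total variation distance is at most $\varepsilon$. Splitting two distributions into an unnormalized common part and two remainders is a standard device in the construction of maximal couplings [7], and we borrow it from there.

## 3 PRD as a Sum of Intervals

In this section, $P$ and $Q$ are probability distributions on a finite set $\Omega$. A *measure* is a function $\rho:\Omega\to[0,\infty)$, and its *mass* is $|\rho|=\sum_\omega\rho(\omega)$.

### 3.1 Derivation

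Fix the ratio $\lambda$ of precision to recall. To gain an amount $x$ of recall at a state $\omega$, we must spend $x$ from $P(\omega)$ and $\lambda x$ from $Q(\omega)$. The state can therefore supply any amount between $0$ and $\min(P(\omega),Q(\omega)/\lambda)$, whatever the other states supply.

For example, let $P=(\frac12,\frac12)$, $Q=(\frac34,\frac14)$ and $\lambda=1$. The two states supply $[0,\frac12]$ and $[0,\frac14]$, so the attainable recalls on the diagonal form the interval $[0,\frac34]$.

### 3.2 Formal statement

We use the definition of [1] without modification.

**Definition 1** ([1, Definitions 1 and 2]). The set $\operatorname{PRD}(Q,P)$ consists of $(0,0)$ and of those $(\alpha,\beta)\in(0,1]^2$ for which some probability distributions $\mu,\nu_P,\nu_Q$ satisfy
$$
P=\beta\mu+(1-\beta)\nu_P\quad\text{and}\quad Q=\alpha\mu+(1-\alpha)\nu_Q. \tag{1}
$$

**Theorem 1** ([1, Theorem 2]). *With the notation*
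$$
\alpha(\lambda)=\sum_{\omega\in\Omega}\min\bigl(\lambda P(\omega),Q(\omega)\bigr),\qquad
\beta(\lambda)=\sum_{\omega\in\Omega}\min\Bigl(P(\omega),\frac{Q(\omega)}{\lambda}\Bigr),
$$
*any two distributions $P$ and $Q$ on a finite set $\Omega$ satisfy*
$$
\operatorname{PRD}(Q,P)=\bigl\{(\theta\alpha(\lambda),\theta\beta(\lambda))\mid\lambda\in(0,\infty),\ \theta\in[0,1]\bigr\}. \tag{2}
$$

The complete proof is in Section A.1 of the appendix.

### 3.3 Basic properties

The following properties are proved directly from the definition and the lemma in [1], with explicit components constructed for (ii) and (iii). Section A.2 reads them off from (2).

**Corollary 1** ([1, Theorem 1]). *Write $\operatorname{PRD}$ for $\operatorname{PRD}(Q,P)$.*

- (i) *The point $(1,1)$ lies in $\operatorname{PRD}$ exactly when $P=Q$.*
- (ii) *$\operatorname{PRD}=\{(0,0)\}$ exactly when $P$ and $Q$ have disjoint supports.*
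- (iii) *The largest precision $\alpha$ in $\operatorname{PRD}$ is $Q(\operatorname{supp}P)$.*
- (iv) *The largest recall $\beta$ in $\operatorname{PRD}$ is $P(\operatorname{supp}Q)$.*
- (v) *If $(\alpha,\beta)\in\operatorname{PRD}$, then $(0,\alpha]\times(0,\beta]\subseteq\operatorname{PRD}$.*
- (vi) *Swapping the two coordinates maps $\operatorname{PRD}(Q,P)$ onto $\operatorname{PRD}(P,Q)$.*

### 3.4 Connection to earlier proofs

The three proofs handle the same tasks as follows.

| Task | Sajjadi et al. [1] | Simon et al. [2] | Section A.1 |
|---|---|---|---|
| Remove the mixture form | Separate lemma | Built into the definition | Substitution |
| Bound the recall on a ray | Bound $\mu$ by a minimum and sum | Bound $\mu$ by a minimum and take masses | Sum of intervals |
| Attain every value up to the bound | Set aside $\beta(\lambda)=0$, normalize the minimum, verify two inequalities | Left implicit | Same sum of intervals |

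The argument printed in [2] takes only a few lines, but the first and third rows must be supplied before it proves Theorem 1. The completed argument normalizes in two places, once for the remainders and once for the shared component, and each place has its own degenerate case.

Our substitution treats all three components alike, and the last two rows then become one equality of sets. No optimal $\mu$ has to be proposed and checked. Disjoint supports need no separate treatment. Neither do the values $\alpha=1$ and $\beta=1$, at which the formulas for $\nu_Q$ and $\nu_P$ in the proof of [1, Lemma 1] divide by zero and need a small repair. The earlier proofs are already elementary and use the same minimum, so the saving over [2] on a finite space is modest.

## 4 Application to Arbitrary Distributions

Definition 1 makes sense on any measurable space, and so does our substitution. Additivity over disjoint sets then takes the place of the sum over states.

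**Theorem 2** (cf. [2, Theorems 3–5]). *Let $P$ and $Q$ be probability measures on a measurable space $\Omega$. Then (2) holds with*
$$
\alpha(\lambda)=\inf_{B\text{ measurable}}\bigl[\lambda P(B)+Q(\Omega\setminus B)\bigr]\quad\text{and}\quad\beta(\lambda)=\alpha(\lambda)/\lambda .
$$
*Moreover, there is a largest measure below both $P$ and $Q/\lambda$, and its mass is $\beta(\lambda)$.*

The expression in brackets is the weighted error of the classifier that labels the points of $B$ as generated. In [2], the minimum of two measures is defined through the total variation measure, and the link to classifiers is proved afterwards from the Hahn decomposition and a Neyman–Pearson lemma. Section A.3 obtains both descriptions of the curve at once and uses none of these tools. It relies on the classical formula for the infimum of two measures [8], which we verify in full.

Unlike [2], we do not identify an optimal classifier. We also keep the convention of [1] that the origin is the only point of the set on the axes.

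## 5 Conclusion

Along each ray, the attainable recalls form a sum of intervals, one for each state. This proves the theorem of Sajjadi et al. and explains why their formula is a sum of minima. The basic properties follow from the formula, and the same substitution handles arbitrary distributions.

## A Proofs

We use two elementary facts.

- **(a)** The measures of mass $c\ge0$ are exactly the products $c\nu$ with $\nu$ a probability distribution. (Divide by $c$, or take any $\nu$ if $c=0$.)
- **(b)** For finitely many $c_i\ge0$, the sums $\sum_i x_i$ with $x_i\in[0,c_i]$ form the interval $[0,\sum_i c_i]$. (To reach $\theta\sum_i c_i$, take $x_i=\theta c_i$.)

### A.1 Proof of Theorem 1

*Proof.* Fix $\lambda>0$. For $t\ge0$, the pair $(\lambda t,t)$ lies in $\operatorname{PRD}(Q,P)$ if and only if $t=|\rho|$ for some measures $\rho,r,s$ with
$$
P=\rho+r\quad\text{and}\quad Q=\lambda\rho+s. \tag{3}
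$$
Indeed, both conditions hold for $t=0$. For $t>0$, taking masses in (3) forces $|r|=1-t$ and $|s|=1-\lambda t$, and in particular $t,\lambda t\le1$. By (a), the system (3) is then just (1) written in the unknowns $\rho=t\mu$, $r=(1-t)\nu_P$ and $s=(1-\lambda t)\nu_Q$.

The system (3) asks only that each $\rho(\omega)$ be at most $P(\omega)$ and at most $Q(\omega)/\lambda$. Hence, by (b),
$$
\{t\mid(\lambda t,t)\in\operatorname{PRD}(Q,P)\}
=\sum_{\omega\in\Omega}\Bigl[0,\ \min\Bigl(P(\omega),\frac{Q(\omega)}{\lambda}\Bigr)\Bigr]
=[0,\beta(\lambda)].
$$
Every point of $\operatorname{PRD}(Q,P)$ has the form $(\lambda t,t)$ with $\lambda>0$, and $\lambda\beta(\lambda)=\alpha(\lambda)$. Taking the union over $\lambda$ gives (2). $\square$

### A.2 Proof of Corollary 1

*Proof.* By (2), a pair $(a,b)$ of positive numbers lies in $\operatorname{PRD}$ exactly when $b\le\beta(a/b)$, that is, when
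$$
\sum_{\omega\in\Omega}\min\Bigl(\frac{P(\omega)}{b},\frac{Q(\omega)}{a}\Bigr)\ge1. \tag{4}
$$

*(i) Equality:* For $a=b=1$, condition (4) says that $\min(P,Q)$ has mass at least $1$. This measure lies below the distributions $P$ and $Q$, so the condition holds exactly when it equals both.

*(ii) Disjoint supports:* If the supports are disjoint, the sum in (4) vanishes. Otherwise it exceeds $1$ for all small enough $a$ and $b$.

*(iii), (iv) Extreme values:* We always have $\alpha(\lambda)\le Q(\operatorname{supp}P)$, with equality for large $\lambda$ since $\Omega$ is finite. Likewise $\beta(\lambda)\le P(\operatorname{supp}Q)$, with equality for small $\lambda$. Both claims now follow from (2).

*(v) Monotonicity:* Decreasing $a$ or $b$ cannot decrease the sum in (4).

*(vi) Duality:* Exchanging $(a,Q)$ with $(b,P)$ leaves (4) unchanged, and both sets contain the origin. $\square$

### A.3 Proof of Theorem 2

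*Proof.* Fix $\lambda>0$. Fact (a) and the first paragraph of Section A.1 hold for finite measures on any measurable space, with $|\rho|=\rho(\Omega)$. So the recalls on the ray $\alpha=\lambda\beta$ are the masses of the measures $\rho$ with $\rho\le P$ and $\rho\le Q/\lambda$. For measurable $A$, put
$$
m(A)=\inf_{B\subseteq A\text{ measurable}}\bigl[P(B)+Q(A\setminus B)/\lambda\bigr].
$$
The choices $B=A$ and $B=\emptyset$ give $m\le P$ and $m\le Q/\lambda$.

If $A$ is the disjoint union of $A_1$ and $A_2$, the parts of $B$ in $A_1$ and $A_2$ are chosen independently and their costs add. Hence $m$ is finitely additive. It is countably additive because $A_n\downarrow\emptyset$ implies $0\le m(A_n)\le P(A_n)\to0$.

Any measure $\rho$ below $P$ and $Q/\lambda$ satisfies
$$
\rho(A)=\rho(B)+\rho(A\setminus B)\le P(B)+Q(A\setminus B)/\lambda
$$
for all measurable $B\subseteq A$, so $\rho\le m$. Thus $m$ is the largest measure below both, and $m(\Omega)=\beta(\lambda)$ by definition.

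The masses of the measures below $m$ form the interval $[0,\beta(\lambda)]$, as the multiples $\theta m$ show. Taking the union over $\lambda$ gives (2). $\square$
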